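\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\Delta}
\newcommand{\Hs}{\mathcal H}
\newcommand{\Bs}{\mathcal B}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Contracting Nonlinear Observers: Lossless Convex Sets for\\ Polynomial Control-Affine Systems on Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a convex set of contracting continuous-time observers that contains those of Manchester (2017), together with a hierarchy of semidefinite programs for searching it. We prove that the hierarchy is lossless for polynomial control-affine systems without feedthrough, on a compact basic semialgebraic state set with a compact convex basic semialgebraic input set. A decay rate and a discounted energy-to-peak bound, from input and output errors to estimation error, can be certified at some level if and only if some causal estimator, of any structure, does strictly better on a neighbourhood of the state set. Neither observability nor a Riemannian contraction metric is assumed. We give no bound on the level or on the order of the observer.
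\end{abstract}

\section{Introduction}
For a linear system, the design of a state estimator is a convex problem, and nothing is lost by treating it as one. A linear matrix inequality is feasible whenever the system is detectable, and its optimal solutions recover the Kalman filter. For nonlinear systems, convex design conditions are usually only sufficient. When one of them fails, the designer cannot tell whether the fault lies with the sensors or with the method.

Contraction analysis \cite{LS} is a natural source of such conditions, since a contracting system that has the true state as one of its solutions is an observer \cite{WS}. However, the contraction inequality is not jointly convex in the observer and its metric. Manchester \cite[Thm.~1]{M} obtained two convex sets of contracting observers, called CT1 and CT2, from an implicit representation. Neither contains the other, and both are restricted to flat metrics and to observers of the same order as the system. Yi, Wang and Manchester \cite{YWM} extended these sufficient conditions to reduced-order observers and to systems augmented with auxiliary dynamics. Recurrent equilibrium networks \cite{REN} are contracting by construction, but agreement with the true system is in general obtained only approximately, by training. Exact matrix inequalities are known for a particular network architecture and certificate \cite{GPKB}. The theory of Sanfelice and Praly \cite{SP} allows curved metrics, but needs a further condition on geodesics for convergence from large initial errors.

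Other approaches lift the state to a higher dimension. Kazantzis--Kravaris/Luenberger observers \cite{AP}, including recent versions with nonlinear contracting dynamics \cite{PABBP,ABBPW,GPAAN}, rely on observability or injectivity assumptions, and on a transformation that is typically learned by nonconvex optimization. Tang \cite{T} designs Koopman-based observers for autonomous systems by semidefinite programming, without a guaranteed exponential rate.

On the side of necessary conditions, a robust estimator can exist only if the system is incrementally input/output-to-state stable (i-IOSS) \cite{SW,ART,SM}. Full-information and moving-horizon estimators are robustly stable under this property, at the price of storing past signals and solving a nonconvex problem online \cite{KM}.

In this paper we close the gap between convex sufficient conditions and this necessary condition, in its exponential quadratic form, for a broad class of systems. The contributions are: (i) we give one convex set of contracting observers that contains CT1 and CT2, and indeed every solution of the nonconvex inequality that they approximate (Theorem~\ref{thm:set}); (ii) for polynomial control-affine systems without feedthrough, with compact state set and compact convex input set, we give semidefinite programs that come arbitrarily close to the rate and error weights of any causal estimator valid near the state set (Theorem~\ref{thm:main}); and (iii) we show that these programs succeed on a system for which no observer with a static immersion is contracting in any Riemannian metric. To our knowledge, (ii) is the first result of this kind for a convex set of nonlinear observers.

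Several ingredients are borrowed. The parameterization is that of CT1, applied to a vector of features. Augmenting the system with stable dynamics appears in \cite{YWM}, and our augmentation is the classical approximation of a delay by a chain of lags \cite{Mac}. Fictitious outputs are used in \cite{BPA}, polynomial approximation of Lyapunov functions in \cite{Peet}, and the link between monotone and Lipschitz extension is due to Minty \cite{Minty}. The main work is to build a storage function that is a squared Euclidean distance between features, and to turn it into an exactly correct polynomial observer, with arbitrarily small loss at both steps.

\section{Preliminaries}

\subsection{Notation}
Subscripts $t$ and $s$ denote time, a prime denotes transposition, and $|x|_Q^2=x'Qx$. When two points or two solutions are under discussion, they carry superscripts $1$ and $2$, and $\D$ denotes the difference of any quantity between them. Thus $\D\psi=\psi(\xi^1)-\psi(\xi^2)$. The Jacobian of a map $\tau$ is $\partial\tau$. The normal cone of a closed convex set $Z$ at $z$ is $N_Z(z)$. Signals are measurable and locally bounded.

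\subsection{Observer Design}
The true system is
\begin{equation}\label{eq:sys}
\dot x=a(x,u),\qquad y=g(x,u),
\end{equation}
with $a,g$ continuously differentiable, $u\in U\subseteq\R^m$ and $y\in\R^p$. We are interested in solutions for as long as they remain in a set $X\subseteq\R^n$, which need not be invariant. Write $w=(u,y)$. The estimator receives a corrupted version $\tilde w$ of $w$, and both take values in a given set $W$. A process disturbance is a component of $u$ for which the estimator is given a nominal value. Errors in $w$ are weighted by a matrix $R=\diag(R_u,R_y)>0$.

\begin{defn}\label{def:est}
An \emph{estimator} is any rule that produces $\hat x_t$ from a prior $x^\circ$ and the restriction of $\tilde w$ to $[0,t]$. It \emph{achieves} $(\lambda,R)$ on a set $X'$ if there is $c>0$ such that
\begin{equation}\label{eq:perf}
|\hat x_t-x_t|^2\le c\,e^{-2\lambda t}|x^\circ-x_0|^2+\int_0^te^{-2\lambda(t-s)}|\tilde w_s-w_s|_R^2\,ds
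\end{equation}
for all $t\ge0$, all $x^\circ\in X'$, all $\tilde w$ with values in $W$, and all solutions that stay in $X'$ on $[0,t]$.
\end{defn}

No continuity, finite memory or computability is required of an estimator. As in \cite{SM}, the bound must hold for every nominal value of a disturbance, not only for zero. The corresponding property of the system is the following form of i-IOSS: for some $c>0$, any two solutions that stay in $X'$ on $[0,t]$ satisfy
\begin{equation}\label{eq:ioss}
|\D x_t|^2\le c\,e^{-2\lambda_0t}|\D x_0|^2+\int_0^te^{-2\lambda_0(t-s)}|\D w_s|_{R_0}^2\,ds,
\end{equation}
where $R_0=\diag(R_{0u},R_{0y})>0$.

\subsection{Extension, Positivity and Projected Dynamics}\label{sec:tools}
We will use three known results.
\begin{enumerate}
\item A map from a subset of one Euclidean space to another extends to the whole space with the same Lipschitz constant \cite{Kirsz}.
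\item Let $\Omega=\{h_1\ge0,\dots,h_r\ge0\}$ with polynomial $h_i$, and suppose that some sum of the $h_i$ equals a constant minus the squared norm of the variable. Then every symmetric polynomial matrix that is positive definite on $\Omega$ can be written
\begin{equation}\label{eq:sos}
\varepsilon I+S_0+\textstyle\sum_ih_iS_i,
\end{equation}
with $\varepsilon>0$ and sum-of-squares matrices $S_i$ \cite{SH}.
\item If $Z$ is compact and convex, $Q>0$, and $f$ is locally Lipschitz, then $Q\dot z\in f(z,w_t)-N_Z(z)$ has a unique absolutely continuous solution in $Z$ from each $z_0\in Z$ \cite[Ch.~III]{Brezis}.
\end{enumerate}

\section{Convex Sets of Nonlinear Observers}

\subsection{Convex Sets of Contracting Continuous-Time Observers}
The observers of \cite{M} have the form $\frac d{dt}e(\hat x)=f_0(\hat x,w)$, with $e$ in the span of fixed basis functions. With $E=\partial e$ and $F_0=\partial f_0/\partial\hat x$, they are required to satisfy
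\begin{equation}\label{eq:old}
E+E'\ge\mu I,\qquad f_0(x,u,g(x,u))=Ea(x,u),\qquad
E'P^{-1}F_0+F_0'P^{-1}E\le-2\lambda E'P^{-1}E
\end{equation}
for some $\mu>0$ and $P>0$. The last inequality is not convex, and CT1 and CT2 are two ways of enforcing it conservatively. We will avoid this step by taking a Gram matrix as the variable and leaving its rank free.

We may append to \eqref{eq:sys} a \emph{virtual} state $\eta$, driven by $u$ from a fixed initial value $\eta^\circ$ and known to remain in a set $\Hs$. It is not measured, and it may be absent. Write $\xi=(x,\eta)$ and $\dot\xi=b(\xi,u)$ for the augmented system. Fix a continuously differentiable \emph{dictionary} $\psi(\xi)\in\R^N$ with Jacobian $\Psi$. Fix also a set $Z\supseteq\psi(X\times\Hs)$, which is either $\R^N$ or compact and convex. Our observers are
\begin{equation}\label{eq:obs}
Q\dot z\in f(z,\tilde w)-N_Z(z),\qquad \hat x=k(z,\tilde w).
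\end{equation}
The normal cone only keeps $z$ in $Z$, and it vanishes when $Z=\R^N$.

For $\lambda>0$, let $\Theta(\lambda,R)$ be the set of triples $(Q,f,k)$, with $f$ and $k$ locally Lipschitz, that satisfy the following constraints.
\begin{enumerate}
\item \textbf{Well-posedness:} $Q\ge0$ and $f$ takes values in the range of $Q$. If $Z$ is compact, $Q>0$.
\item \textbf{Correctness:} for $\xi\in X\times\Hs$, $u\in U$ and $w=(u,g(x,u))$,
\begin{equation}\label{eq:correct}
f(\psi(\xi),w)=Q\Psi(\xi)b(\xi,u),\qquad k(\psi(\xi),w)=x.
\end{equation}
\item \textbf{Contraction:} for any two points of $Z\times W$,
\begin{equation}\label{eq:contr}
|\D k|^2\le|\D z|_Q^2,\qquad 2\D z'\D f+2\lambda|\D z|_Q^2\le|\D w|_R^2.
\end{equation}
\end{enumerate}
We write $\Theta(\lambda,\infty)$ when \eqref{eq:contr} is imposed only for $\D w=0$.

\begin{thm}\label{thm:set}
The set $\Theta(\lambda,R)$ is convex. Each member defines a well-posed observer of order $\operatorname{rank}Q$. It has $z_t=\psi(\xi_t)$, $\hat x_t=x_t$ as a solution when $\tilde w=w$ and $x_t$ stays in $X$, and any two of its solutions satisfy
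\begin{equation}\label{eq:bound}
|\D\hat x_t|^2\le|\D z_t|_Q^2\le e^{-2\lambda t}|\D z_0|_Q^2+\int_0^te^{-2\lambda(t-s)}|\D\tilde w_s|_R^2\,ds.
\end{equation}
The same holds for $\Theta(\lambda,\infty)$ with $\D\tilde w=0$.

Moreover, let $X=\R^n$ and $Z=\R^N$, omit $\eta$, and let $\psi$ list the components of the basis functions for $e$. Then every observer satisfying \eqref{eq:old} is realized in $\Theta(\lambda,\infty)$ with $\operatorname{rank}Q=n$.
\end{thm}
\begin{proof}
Constraints \eqref{eq:correct} and \eqref{eq:contr} are linear or convex quadratic. The first constraint is convex because the range of a positive combination of semidefinite matrices is the sum of their ranges.

For compact $Z$, well-posedness was recalled in Section~\ref{sec:tools}. Let $Z=\R^N$ and $Qv=0$, so that $v'f=0$. Taking $z^1=z+v+\epsilon\delta$ and $z^2=z$ in \eqref{eq:contr} gives $\delta'\D f\le0$ for all $\delta$ and all $\epsilon>0$. Letting $\epsilon\to0$ shows that $f(z+v,w)=f(z,w)$. Also $k(z+v,w)=k(z,w)$. Hence, with $Q=L'L$ and $L$ of full row rank, \eqref{eq:obs} is an ordinary differential equation for $Lz$. Taking $z^2=0$ in \eqref{eq:contr} excludes finite escape.

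The particular solution follows from \eqref{eq:correct} and $0\in N_Z$. Since $N_Z$ is monotone, $\frac d{dt}|\D z|_Q^2\le2\D z'\D f$, and \eqref{eq:bound} follows from \eqref{eq:contr}.

Now suppose that \eqref{eq:old} holds, and write $e=L\psi$. The map $e$ is strongly monotone, so it is a diffeomorphism of $\R^n$ with Lipschitz inverse, and $L$ has rank $n$. For $\kappa>0$ set
\[
Q=\kappa L'P^{-1}L,\qquad f=\kappa L'P^{-1}f_0(e^{-1}(Lz),w),\qquad k=e^{-1}(Lz).
\]
Then \eqref{eq:obs} is the given observer, and \eqref{eq:correct} holds. The Jacobian of $f_0(e^{-1}(\cdot),w)$ is $F_0E^{-1}$, so integrating the last inequality of \eqref{eq:old} along the segment from $Lz^2$ to $Lz^1$ gives the second inequality in \eqref{eq:contr}. The first holds for large $\kappa$.
\end{proof}

\begin{remark}
The same substitution covers the exponentially contracting reduced-order observers of \cite[Thm.~2]{YWM}, with $e^{-1}$ replaced by their $y$-dependent left inverse. The $L^2$ versions of CT1 and CT2 are covered by replacing $2\lambda|\D z|_Q^2$ in \eqref{eq:contr} with $|\D k|^2$. This preserves convexity, and the integration along the segment is then followed by Jensen's inequality.
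\end{remark}

\subsection{Polynomial Observers via Semidefinite Programming}
In $\Theta$, the functions $f$ and $k$ range over infinite-dimensional spaces. We now select finite-dimensional subsets, under the following assumption.

\begin{assum}\label{as}
We have $a(x,u)=a_0(x)+B(x)u$ and $y=g(x)$, with $a_0,B,g$ polynomial. The sets $X$ and $U$ are compact, and each is defined by finitely many non-strict polynomial inequalities. The set $U$ is convex with nonempty interior, unless there is no input. Finally $W=U\times Y$, where $Y$ is a closed ball containing $g(X)$ in its interior.
\end{assum}

The virtual state will be a blurred record of the recent input. For positive integers $\nu$ and $q$, let $\eta=(\eta_1,\dots,\eta_q)$ obey
\begin{equation}\label{eq:chain}
\dot\eta_j=\nu(\eta_{j-1}-\eta_j),\qquad\eta_0:=u,
\end{equation}
with all stages started at a fixed $u^\circ\in U$. Here the subscript is the stage number. If there is no input, $\eta$ is omitted. Let $\bar u$ be the diameter of $U$, and put
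\[
\Hs=\Big\{\eta\in U^q:\ \sum_{j=2}^q|\eta_j-\eta_{j-1}|^2\le\bar u^2\log q\Big\}.
\]
This set is compact and convex, with nonempty interior.

\begin{lem}\label{lem:chain}
For every input with values in $U$, the state of \eqref{eq:chain} remains in $\Hs$.
\end{lem}
\begin{proof}
Set $u_t=u^\circ$ for $t<0$. Then $\eta_j=\int_0^\infty p_j(s)u_{t-s}\,ds\in U$, where $p_j(s)=\nu^js^{j-1}e^{-\nu s}/(j-1)!$ is a probability density. For $j\ge2$ we have $p_{j-1}-p_j=\nu^{-1}dp_j/ds$, and $p_j$ increases from zero to its maximum and then decreases to zero. So $\eta_{j-1}-\eta_j$ is $\nu^{-1}\max p_j$ times the difference of two averages of $u$. By Stirling's formula, $\nu^{-1}\max p_j\le(2\pi(j-1))^{-1/2}\le j^{-1/2}$. Finally, $\sum_{j=2}^q1/j\le\log q$.
\end{proof}

Let $\psi$ list the monomials in $\xi$ of degrees $1$ to $d$, beginning with $\xi$ itself. Write $X\times\Hs=\{h_i(\xi)\ge0\}$ and take $d\ge\max\deg h_i$. Then $h_i=\hat h_i\circ\psi$ for affine functions $\hat h_i$. Let $Z$ be the intersection of $\{\hat h_i\ge0\}$ with a closed ball containing $\psi(X\times\Hs)$. This set is compact and convex, and
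\begin{equation}\label{eq:Z}
\psi(\xi)\in Z\iff\xi\in X\times\Hs.
\end{equation}

We search for a matrix $Q$ and polynomials $f(z,w)$, $k(z)$ of degree at most $\ell$. We require \eqref{eq:correct} to hold as a polynomial identity in $(\xi,u)$, and
\begin{equation}\label{eq:lmi}
\begin{bmatrix}Q&K'\\K&I\end{bmatrix}>0\ \text{ on }Z,\qquad
-\begin{bmatrix}F+F'+2\lambda Q&G\\G'&-R\end{bmatrix}>0\ \text{ on }Z\times W,
\end{equation}
where $K=\partial k$, $F=\partial f/\partial z$ and $G=\partial f/\partial w$. Each inequality is to be certified in the form \eqref{eq:sos}, with degrees at most $\ell$, after adding a redundant ball constraint to the description of $U$. We call this the program at \emph{level} $(\nu,q,d,\ell)$.

For fixed $\lambda$ it is a semidefinite program, jointly in $Q$, $R$ and the coefficients of $f$ and $k$. Integrating \eqref{eq:lmi} along segments gives \eqref{eq:contr}, so every solution lies in $\Theta(\lambda,R)$. Our main result is the converse.

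\begin{thm}\label{thm:main}
Let Assumption~\ref{as} hold, and fix $\lambda>0$ and $R=\diag(R_u,R_y)>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] The program for $(\lambda,R)$ is feasible at some level.
\item[(b)] Some estimator achieves $(\lambda_0,R_0)$ on an open neighbourhood of $X$, for some $\lambda_0>\lambda$ and block-diagonal $0<R_0<R$.
\item[(c)] Inequality \eqref{eq:ioss} holds on an open neighbourhood of $X$, for some such $\lambda_0$ and $R_0$.
\end{enumerate}
\end{thm}

Thus, if any estimator achieves $(\lambda_0,R_0)$ near $X$, semidefinite programming finds a correct contracting observer on $X$ with rate and weights as close to these as desired. It obeys \eqref{eq:bound} for all signals in $W$, whether or not the system could have produced them.

\subsection{Flexibility of the Observer Sets}
This subsection proves Theorem~\ref{thm:main}. The first step is to find $Q$. The idea is to run the system backwards under the recorded input, and to compare two states by the distance between the resulting histories.

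\begin{lem}\label{lem:Q}
Suppose that (c) holds. Then there are a compact neighbourhood $X_1$ of $X$ and integers $\nu,q$ with the following property. For every large $d$ there are $Q>0$ and $c_1>0$ such that, for any two points $(\xi,u)$ of $X_1\times\Hs\times U$, with $w=(u,g(x))$,
\begin{align}
|\D x|^2&\le|\D\psi|_Q^2-c_1|\D\xi|^2,\label{eq:A}\\
2\D\psi'Q\D(\Psi b)+2\lambda|\D\psi|_Q^2&\le|\D w|_R^2-c_1(|\D\xi|^2+|\D w|^2).\label{eq:B}
\end{align}
\end{lem}
\begin{proof}
\emph{Step 1: constants.} Let \eqref{eq:ioss} hold on $X'$, which we may take to be bounded. Multiply $a$ by a smooth compactly supported function equal to one on $X'$, keeping the same notation. A closed ball $\Bs$ containing the support is invariant in both directions of time.

Choose a smooth function $\chi$ that is zero on a compact neighbourhood $X_1$ of $X$, and one outside a compact set $X_2\subset X'$. Speeds are bounded, so travelling from $X_2$ to the complement of $X'$ takes at least some time $t_*>0$. From $\chi(x^1)\D x=\D(\chi x)-x^2\D\chi$ we obtain $C_0$ such that
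\begin{equation}\label{eq:chi}
|\D x|\le C_0|\D(\chi,\chi x)|\quad\text{if $x^1,x^2\in\Bs$ and one of them is outside $X_2$.}
\end{equation}
By Gronwall's inequality there is $C_1$ such that two solutions in $\Bs$ satisfy $\sup|\D x|^2\le C_1\int(|\D x|^2+|\D u|^2)$ on any time interval of length one.

Choose $\lambda_1\in(\lambda,\lambda_0)$, and $0<\epsilon\le2(\lambda_0-\lambda_1)$ with $R_1:=R_0+\diag(\epsilon I,0)<R$. Fix an integer $T\ge1$ with
\begin{equation}\label{eq:T}
c\,e^{-2(\lambda_0-\lambda_1)T}\le\min\{1,\epsilon/C_1\}.
\end{equation}
We take $q=\nu T$, with $\nu$ to be chosen later.

\emph{Step 2: a storage function.} For $s\in[0,T]$ let $\bar\eta_s$ be the step function equal to $\eta_j$ on $((j-1)/\nu,j/\nu]$. Let $\gamma_s$ solve
\[
\partial_s\gamma_s=-a(\gamma_s,\bar\eta_s),\qquad\gamma_0=x.
\]
Put $\varphi=(R_{0y}^{1/2}g,\ \kappa\chi,\ \kappa\chi x)$ with $\kappa^2=cC_0^2/t_*$. For two points of $X_1\times\Hs$ define $V=V_1+\epsilon V_2$, where
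\[
V_1=\int_0^Te^{-2\lambda_0s}\big(|\D\bar\eta_s|_{R_{0u}}^2+|\D\varphi(\gamma_s)|^2\big)ds,\qquad
V_2=\int_0^Te^{-2\lambda_1s}\big(|\D\bar\eta_s|^2+|\D\gamma_s|^2\big)ds.
\]
We claim that
\begin{equation}\label{eq:window}
|\D x|^2\le c\,e^{-2\lambda_0T}|\D\gamma_T|^2+V_1.
\end{equation}
If both curves stay in $X'$, this follows from \eqref{eq:ioss}. Otherwise let $s_*$ be the first time at which one of them leaves $X'$. For each $s\in(s_*-t_*,s_*)$ that curve is outside $X_2$, so \eqref{eq:ioss} on a window of length $s$ and \eqref{eq:chi} give
\[
|\D x|^2\le cC_0^2e^{-2\lambda_0s}|\D(\chi,\chi x)(\gamma_s)|^2+\int_0^Te^{-2\lambda_0s'}\big(|\D\bar\eta_{s'}|_{R_{0u}}^2+|\D g(\gamma_{s'})|_{R_{0y}}^2\big)ds'.
\]
Averaging over these $s$ yields $|\D x|^2\le V_1$, which proves the claim.

Since $|\D\gamma_T|^2\le C_1e^{2\lambda_1T}V_2$, inequalities \eqref{eq:T} and \eqref{eq:window} imply
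\begin{equation}\label{eq:two}
|\D x|^2\le V,\qquad|\D x|^2-e^{-2\lambda_1T}|\D\gamma_T|^2\le V_1.
\end{equation}

\emph{Step 3: its derivative.} A dot now denotes the derivative along $\dot\xi=b(\xi,u)$, each point having its own input. In this step $\|\cdot\|$ is the norm of $L^2[0,T]$, and $C$ denotes constants that are independent of $\nu$ and of the points. Put $\omega=|\D x|+\|\D\bar\eta\|$, and note that $\omega^2\le CV$.

Let $\tilde\eta_s$ be the piecewise linear function with $\tilde\eta_{j/\nu}=\eta_j$ for $0\le j\le q$, so that $\tilde\eta_0=u$. Then \eqref{eq:chain} says exactly that $\dot{\bar\eta}_s=-\partial_s\tilde\eta_s$. The difference $\theta=\tilde\eta-\bar\eta$ satisfies
\begin{equation}\label{eq:theta}
\|\theta\|^2=\frac1{3\nu}\sum_{j=1}^q|\eta_j-\eta_{j-1}|^2\le\frac{\bar u^2(1+\log\nu T)}{3\nu}=:\varepsilon_\nu^2,
\end{equation}
and $\varepsilon_\nu\to0$ as $\nu\to\infty$.

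Let $A=\partial a/\partial x$. Differentiating the equation for $\gamma$ gives
\[
\partial_s\dot\gamma_s=-A(\gamma_s,\bar\eta_s)\dot\gamma_s+B(\gamma_s)\partial_s\tilde\eta_s,\qquad\dot\gamma_0=a(x,u).
\]
Therefore $r_s=\dot\gamma_s-a(\gamma_s,\tilde\eta_s)$ satisfies $r_0=0$ and
\[
\partial_sr_s=-A(\gamma_s,\bar\eta_s)r_s+\big[A(\gamma_s,\tilde\eta_s)a(\gamma_s,\bar\eta_s)-A(\gamma_s,\bar\eta_s)a(\gamma_s,\tilde\eta_s)\big].
\]
Because $a$ is affine in $u$, the bracket equals $M(\gamma_s,\bar\eta_s)\theta_s$ for a fixed smooth matrix function $M$. The inequalities of Gronwall and Cauchy--Schwarz give, in turn,
\[
\sup_s|\D\gamma_s|\le C\omega,\qquad\sup_s|r_s|\le C\varepsilon_\nu,\qquad\sup_s|\D r_s|\le C(\|\D\theta\|+\varepsilon_\nu\omega).
\]
For the last bound, the forcing in the equation for $\D r$ is at most $C|\D\theta_s|+C(|\D\gamma_s|+|\D\bar\eta_s|)(|r^2_s|+|\theta^2_s|)$, where the superscript refers to the second point. Hence
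\[
\dot\gamma_s=-\partial_s\gamma_s+\rho_s,\qquad\rho=B(\gamma)\theta+r,\qquad\|\rho\|\le C\varepsilon_\nu,\qquad\|\D\rho\|\le C(\|\D\theta\|+\varepsilon_\nu\omega).
\]
For a fixed smooth map $\phi$ and $\alpha>0$, let $I_\phi=\int_0^Te^{-2\alpha s}|\D\phi(\gamma_s)|^2ds$. Integration by parts gives
\begin{equation}\label{eq:Iphi}
\dot I_\phi\le|\D\phi(x)|^2-e^{-2\alpha T}|\D\phi(\gamma_T)|^2-2\alpha I_\phi+C\omega(\|\D\theta\|+\varepsilon_\nu\omega).
\end{equation}

Next, for a matrix $S>0$ let $I_S=\int_0^Te^{-2\alpha s}|\D\bar\eta_s|_S^2ds=\nu^{-1}\sum_jm_j|\D\eta_j|_S^2$. The weights satisfy $m_j\in[e^{-2\alpha T},1]$ and $m_{j+1}=e^{-2\alpha/\nu}m_j$. By \eqref{eq:chain},
\[
\dot I_S=\sum_{j=1}^qm_j\big(|\D\eta_{j-1}|_S^2-|\D\eta_j|_S^2-|\D(\eta_j-\eta_{j-1})|_S^2\big).
\]
Summing by parts, and applying the identity in \eqref{eq:theta} to $\D\theta$, we find
\begin{equation}\label{eq:IS}
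\dot I_S\le|\D u|_S^2-(2\alpha-2\alpha^2/\nu)I_S-3\nu e^{-2\alpha T}\|S^{1/2}\D\theta\|^2.
\end{equation}

Apply \eqref{eq:Iphi} and \eqref{eq:IS} to the four terms of $V$. Since $\chi=0$ on $X_1$, we have $|\D\varphi(x)|^2=|\D y|_{R_{0y}}^2$, and so
\begin{align*}
\dot V\le{}&|\D w|_{R_1}^2-2\lambda_0V_1-2\lambda_1\epsilon V_2+\epsilon\big(|\D x|^2-e^{-2\lambda_1T}|\D\gamma_T|^2\big)\\
&+C\omega\|\D\theta\|-3\epsilon\nu e^{-2\lambda_1T}\|\D\theta\|^2+C(\varepsilon_\nu+1/\nu)\omega^2.
\end{align*}
The two terms containing $\D\theta$ sum to at most $C\omega^2/\nu$. Using \eqref{eq:two} and $\epsilon\le2(\lambda_0-\lambda_1)$, we conclude that
\[
\dot V\le|\D w|_{R_1}^2-2\lambda_1V+C(\varepsilon_\nu+1/\nu)V.
\]
Now fix $\nu$ so large that $C(\varepsilon_\nu+1/\nu)\le\lambda_1-\lambda$.

\emph{Step 4: polynomial features.} With $\nu$ fixed, $V$ is bounded below by a positive multiple of $|\D\xi|^2$. So for a small $\epsilon'>0$ and some $c_0>0$, the function $\bar V=(1+\epsilon')V$ satisfies
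\begin{equation}\label{eq:margin}
|\D x|^2\le\bar V-c_0|\D\xi|^2,\qquad\dot{\bar V}+2\lambda\bar V\le|\D w|_R^2-c_0(|\D\xi|^2+|\D w|^2).
\end{equation}
By construction $\bar V=\|\D e\|^2$, where $e$ is a smooth map from the space of $\xi$ into a Hilbert space of functions on $[0,T]$.

Orthogonal projections onto an increasing sequence of finite-dimensional subspaces with dense union converge uniformly on compact sets. Combining this with the Weierstrass theorem, we can approximate $e$ in the $C^2$ norm on the convex set $\Bs\times\Hs$ by a polynomial map with finite-dimensional range. An error of size $\delta\le1$ changes $\D e$ by $O(\delta|\D\xi|)$ and $\D\dot e$ by $O(\delta(|\D\xi|+|\D u|))$. For small $\delta$, \eqref{eq:margin} therefore persists with $c_0/2$.

For every large $d$, the approximation has $\|\D e\|=|L\D\psi|$ for some matrix $L$. Take $Q=L'L+\delta'I$ with $\delta'>0$ small, and recall that the cut-off left $a$ unchanged on $X_1$.
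\end{proof}

Inequalities \eqref{eq:A} and \eqref{eq:B} concern only points $z=\psi(\xi)$. We must extend the dynamics and the output to all of $Z$ by polynomials, keeping \eqref{eq:correct} exact. The following version of Kirszbraun's theorem does this.

\begin{lem}\label{lem:ext}
Let $\Gamma$ and $\sigma$ be polynomial maps on the same space, with $J\Gamma(v)=v$ for a matrix $J$. Let $\Omega$ be compact and $P>0$. Suppose that $|\D\sigma|\le\rho|\D\Gamma|_P$, with $\rho<1$, for all pairs in a set $\Sigma$, and that $\Gamma^{-1}(\Omega)$ lies in the closure of the interior of $\Sigma$. Then there is a polynomial map $\tau$ with $\tau\circ\Gamma=\sigma$ identically and $\partial\tau'\partial\tau<P$ on $\Omega$.
\end{lem}
\begin{proof}
After a linear change of coordinates, $P=I$. Put $r(\zeta)=\zeta-\Gamma(J\zeta)$, which vanishes exactly on the image of $\Gamma$, and let $S=\{\zeta\in\Omega:r(\zeta)=0\}$. In our applications $S$ is nonempty; if it is empty, take $\vartheta=0$ below. By Kirszbraun's theorem there is a $\rho$-Lipschitz map $\tau_0$ on the whole space with $\tau_0\circ\Gamma=\sigma$ on the closure of $\Sigma$.

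We also need a smooth extension near $S$. The matrix $\partial\Gamma$ has full column rank everywhere, so its pseudoinverse $\partial\Gamma^+$ is smooth. Set
\[
H_1(\zeta)=(\partial\sigma\,\partial\Gamma^+)(J\zeta),\qquad\tau_1(\zeta)=\sigma(J\zeta)+H_1(\zeta)r(\zeta).
\]
On $S$ we have $\tau_1=\tau_0$ and $\partial\tau_1=\partial\sigma J+H_1(I-\partial\Gamma J)=H_1$. Differentiating the hypothesis in the interior of $\Sigma$, and passing to the closure, gives $|\partial\sigma\,\delta|\le\rho|\partial\Gamma\,\delta|$ on $\Gamma^{-1}(\Omega)$. As $\partial\Gamma\,\partial\Gamma^+$ is an orthogonal projection, $\|H_1\|\le\rho$ on $S$.

Fix $\epsilon>0$ with $\rho+4\epsilon<1$. There is $\epsilon_1>0$ such that, within distance $\epsilon_1$ of $S$,
\[
\|\partial\tau_1\|\le\rho+\epsilon,\qquad|\tau_1-\tau_0|\le2\dist(\cdot,S).
\]
Choose a smooth $\vartheta$ with values in $[0,1]$, equal to one near $S$ and zero at distance $\epsilon_1$ or more, such that $\dist(\cdot,S)\,|\partial\vartheta|\le\epsilon$. To obtain it, take cut-offs that fall from one to zero between distances $2^{-j}\epsilon_1$ and $2^{1-j}\epsilon_1$, with gradients $O(2^j/\epsilon_1)$, and average over $j=1,\dots,j_0$. The gradients are nonzero on disjoint sets, so the product is $O(1/j_0)$.

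Let $\tilde\tau_0$ be a mollification of $\tau_0$ with $|\tilde\tau_0-\tau_0|\,|\partial\vartheta|\le\epsilon$, and put $\tau_2=\vartheta\tau_1+(1-\vartheta)\tilde\tau_0$. Then
\[
\|\partial\tau_2\|\le\rho+\epsilon+|\tau_1-\tilde\tau_0|\,|\partial\vartheta|\le\rho+4\epsilon<1.
\]
Since $\tau_2=\tau_1$ near $S$, the matrix $H=H_1+(\tau_2-\tau_1)r'/|r|^2$, understood as $H_1$ near $S$, is smooth on a neighbourhood of $\Omega$. It satisfies $\tau_2(\zeta)=\sigma(J\zeta)+Hr$. Replacing $H$ by a polynomial matrix that is sufficiently close in the $C^1$ norm on $\Omega$ gives $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a)$\Rightarrow$(b). The inequalities \eqref{eq:lmi} are strict on compact sets. They therefore hold with some $\lambda_0>\lambda$ and $R_0<R$, and with $Z$ replaced by a slightly larger compact convex neighbourhood $Z'$. Take a bounded open $X'\supset X$ with $\psi(X'\times\Hs)\subset Z'$ and $g(X')\subset Y$. Correctness is an identity, so Theorem~\ref{thm:set} applies to $X'$ and $Z'$. Start the observer at $z_0=\psi(x^\circ,\eta^\circ)$. By Lemma~\ref{lem:chain} we may compare it with the solution $\psi(\xi_t)$, and \eqref{eq:bound} gives \eqref{eq:perf}.

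(b)$\Rightarrow$(c). This is the standard argument of \cite{SW,ART,SM}. Shrink the neighbourhood so that $g$ maps it into $Y$. Given two solutions, supply the estimator with $x^\circ=x_0^2$ and $\tilde w=w^2$. Applying \eqref{eq:perf} to the second solution shows that $\hat x_t=x_t^2$. Applying it to the first gives \eqref{eq:ioss}.

(c)$\Rightarrow$(a). Take $\nu,q,d,Q$ from Lemma~\ref{lem:Q}. By \eqref{eq:A}, $|\D x|\le\rho|\D\psi|_Q$ on $X_1\times\Hs$ for some $\rho<1$. In view of \eqref{eq:Z}, Lemma~\ref{lem:ext} applies with $\Gamma=\psi$, $\sigma=x$, $P=Q$ and $\Omega=Z$. It gives a polynomial $k$ with $k\circ\psi=x$ and $K'K<Q$ on $Z$, which is the first inequality in \eqref{eq:lmi}.

For the dynamics, take a small $h>0$ and put
\[
\Gamma(\xi,u)=(\psi(\xi),u,g(x)),\qquad\sigma=Q^{1/2}\big(\psi+h(\Psi b+\lambda\psi)\big),\qquad P=\diag(Q,hR).
\]
On $\Sigma=X_1\times\Hs\times U$, expanding the square and using \eqref{eq:B} gives
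\[
|\D\sigma|^2\le|\D\Gamma|_P^2-(hc_1-Ch^2)(|\D\xi|^2+|\D w|^2),
\]
with $C$ independent of $h$. So for small $h$ the hypothesis of Lemma~\ref{lem:ext} holds with $\Omega=Z\times W$, whose preimage is $X\times\Hs\times U$. With the resulting $\tau$, define
\[
f(z,w)=h^{-1}\big(Q^{1/2}\tau(z,w)-Qz\big)-\lambda Qz.
\]
Then $f\circ\Gamma=Q\Psi b$ identically. For $\delta=(\delta_z,\delta_w)\ne0$, at any point of $Z\times W$,
\begin{align*}
2\delta_z'(F\delta_z+G\delta_w)+2\lambda|\delta_z|_Q^2
&=h^{-1}\big(2\delta_z'Q^{1/2}\partial\tau\,\delta-2|\delta_z|_Q^2\big)\\
&\le h^{-1}\big(|\partial\tau\,\delta|^2-|\delta_z|_Q^2\big)<|\delta_w|_R^2.
\end{align*}
This is the second inequality in \eqref{eq:lmi}. Both inequalities have certificates \eqref{eq:sos}, so the program is feasible for all large $\ell$.
\end{proof}

Many designs, including those of \cite{M}, take the input to be known exactly. They too are matched by the hierarchy.

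\begin{cor}\label{cor}
Let Assumption~\ref{as} hold. Suppose that \eqref{eq:ioss} holds on a neighbourhood of $X$ for pairs of solutions with \emph{equal} inputs. Then for all $0<\lambda<\lambda_0$ and $R_y>R_{0y}$, statement (a) holds for some $R_u$.

In particular, suppose there is a correct, continuously differentiable observer $\dot{\hat x}=\phi(\hat x,w)$ on $\R^n$ that contracts at rate $\lambda_0$ in some uniformly bounded Riemannian metric. Then (a) holds for every $0<\lambda<\lambda_0$ and some $R$.
\end{cor}
\begin{proof}
Lemma~\ref{lem:Q} uses \eqref{eq:ioss} only for $t\le T$. If we take $R_u=R_{0u}+I$, then $T$ does not depend on $R_{0u}$. So it suffices to prove \eqref{eq:ioss} for unequal inputs and $t\le T$, on a fixed smaller neighbourhood $X''$, with constant $2c$, a slightly larger $R_{0y}$, and an $R_{0u}$ that may depend on $T$. Take $X''$ with compact closure in the given neighbourhood.

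Let $x^3$ start at $x_0^2$ with input $u^1$. If $\|\D u\|_{L^2}$ is below a threshold depending on $T$, then $x^3$ stays in the given neighbourhood, and $\sup|x^3-x^2|\le C\|\D u\|_{L^2}$. Apply the hypothesis to $x^1$ and $x^3$, and use $(\alpha+\beta)^2\le(1+\epsilon)\alpha^2+(1+1/\epsilon)\beta^2$. If $\|\D u\|_{L^2}$ is above the threshold, the inequality holds for large $R_{0u}$ because $X''$ is bounded.

For the last claim, consider two solutions with equal inputs in a bounded neighbourhood of $X$. Both solve the observer equation driven by $w^2$, the first with an additive perturbation of size $O(|\D y|)$. Their Riemannian distance $D$ therefore obeys $\dot D\le-\lambda_0D+C|\D y|$. The Cauchy--Schwarz inequality then gives \eqref{eq:ioss} at any rate below $\lambda_0$.
\end{proof}

\section{Learning from Data}
One purpose of a convex set of observers is to allow a data-based choice among them \cite{M}. This remains possible here. Suppose a simulation provides a solution $\xi_t$ in $X\times\Hs$ and a corrupted signal $\tilde w_t$ on $[0,t_f]$. In the manner of \cite{TMM}, define the equation error
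\[
\epsilon_t=Q\Psi(\xi_t)b(\xi_t,u_t)-f(\psi(\xi_t),\tilde w_t),
\]
which is linear in $(Q,f)$. For any solution of the semidefinite program, \eqref{eq:contr} shows that $v=z-\psi(\xi)$ satisfies
\[
\tfrac d{dt}|v|_Q^2\le-2\lambda|v|_Q^2-2v'\epsilon\le-\lambda|v|_Q^2+\lambda^{-1}\epsilon'Q^{-1}\epsilon.
\]
If $v_0=0$, it follows that
\[
\int_0^{t_f}|\hat x_t-x_t|^2dt\le\lambda^{-2}\int_0^{t_f}\epsilon_t'Q^{-1}\epsilon_t\,dt.
\]
The right-hand side is jointly convex in $(Q,f)$, and it bounds the actual estimation error rather than its linearization. It can be minimized subject to \eqref{eq:correct} and \eqref{eq:lmi}, so that the learned observer keeps the guarantee \eqref{eq:bound}.

\section{Examples and Discussion}
Consider first a linear system $\dot x=Ax+Bu$, $y=Cx$. Take $\psi=x$, $k=z$ and $f=Q(Az+Bu)+C'R_y(y-Cz)$. By Schur complements, \eqref{eq:lmi} becomes
\[
Q>I,\qquad QA+A'Q+2\lambda Q+QBR_u^{-1}B'Q-C'R_yC<0.
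\]
This is the Riccati inequality of the Kalman filter in information form, with exponential forgetting.

The next example shows why the order must be free. Let $\dot x=x$ and $y=x^3-x$. A correct scalar observer $\dot{\hat x}=\phi(\hat x,y)$ has $\phi(\pm1,0)=\pm1$. Under the signal $y\equiv0$, its solutions from $\pm1$ stay at least $2$ apart, so it is not contracting in any sense. On the other hand, $\psi=(x,x^3)$ obeys the observable linear system $\dot z=\diag(1,3)z$, $y=z_2-z_1$. Hence $\Theta(\lambda,\infty)$ has a globally valid member for every $\lambda$.

The last example shows why the virtual state is needed. Let $X=[-1,1]^3$, $U=[0,1]^4$ and
\begin{align*}
\dot x_1&=-0.1x_1+u_1(x_2-x_1)-u_2(x_2+x_1),\\
\dot x_2&=-0.1x_2+u_3(x_1-x_2)-u_4(x_1+x_2),\\
\dot x_3&=x_3+x_1x_2,\qquad y=x_3,
\end{align*}
where subscripts now index components. For equal inputs, $\max\{|\D x_1|,|\D x_2|\}$ decays at rate $0.1$, and $\D\dot x_3=-\D x_3+2\D y+\D(x_1x_2)$. This gives \eqref{eq:ioss} with $\lambda_0=0.1$ on bounded sets, so Corollary~\ref{cor} provides feasibility for every $\lambda<0.1$. No estimator is faster than $0.1$, because for $u=0$ the solutions on the $x_1$-axis decay at that rate and give $y\equiv0$.

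Now suppose that a continuously differentiable observer, of any order, is correct along a smooth static map $\zeta=e(x)$ and is contracting in a Riemannian metric. The origin is an equilibrium for every input, so $e(0)$ is an equilibrium of the observer whenever $y=0$. Differentiate the correctness identities at the origin along the $(x_1,x_2)$-plane, on which $y=0$. This shows that the metric at $e(0)$ pulls back to a positive definite quadratic form that is nonincreasing along the first two equations, for every $u$.

That family of equations is invariant under sign changes and under exchange of $x_1$ and $x_2$. Averaging over these symmetries shows that $x_1^2+x_2^2$ is also nonincreasing. But for $u=(1,0,0,0)$ its derivative at $(1,2)$ equals $1$. So there is no such observer. In particular, the sets of \cite[Thm.~1]{M} and \cite[Thm.~2]{YWM} are empty for this system, whatever basis functions are used.

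\section{Conclusions}
We have given a convex set of contracting observers that contains the continuous-time sets of \cite{M}. For polynomial control-affine systems under Assumption~\ref{as}, its semidefinite subsets come arbitrarily close to the rate and error weights of any estimator that is valid near the state set. In this setting, infeasibility at every level reflects a limitation of the sensors and not of the convex method.

The result has limits. It matches $\lambda$ and $R$ in \eqref{eq:perf}, but not the overshoot $c$. The observers are projected systems of possibly very high order. We have not bounded the level that is needed, and we report no numerical experiments. It remains open whether useful bounds hold for structured systems, and whether the converse extends to non-affine inputs or to unbounded state sets.

\end{document}
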